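# Potential-Based Shaping Makes the One-Step Actor-Critic Explore

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the on-policy, one-step actor-critic can find a near-optimal policy in an arbitrary tabular Markov decision process from polynomially many samples. Existing guarantees either assume that the states are well covered or add an exploration mechanism to the algorithm. We show that it suffices to subtract 1 from every reward, which is a potential-based shaping, and to let the critic learn more slowly than the actor. This holds for the softmax policy gradient actor with a log barrier, and for the classical actor with no regularizer. The latter has regret $\tilde O((H^4SA)^{1/3}K^{2/3})$ over $K$ episodes of length $H$, with $S$ states and $A$ actions. A potential that grows with visit counts improves this to $\tilde O(A\sqrt{H^3SK})$. We also treat a single discounted trajectory with indistinguishable states. Without shaping, or with an exact critic, both actors need exponentially many episodes.

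## I. Introduction

The actor-critic is among the oldest reinforcement learning (RL) algorithms [5], [6]. It keeps a value for each state and a preference for each action, and moves both in proportion to the temporal difference (TD) error. Its only visible source of exploration is the randomness of its policy.

That randomness is usually considered insufficient. When rewards are sparse, the policy gradient can be exponentially small in the horizon [7]. Finite-time guarantees of global optimality therefore involve a distribution mismatch coefficient, a least stationary probability, or a similar measure of coverage [7], [11], [12]. These factors can be exponentially bad. Methods that avoid them add bonuses, policy covers, or specially designed estimators [14]–[18]. To our knowledge, it has remained open whether the plain on-policy updates admit a polynomial guarantee on every tabular problem.

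Our starting point is the work of Xiao et al. [1] on potential-based reward shaping (PBRS) for stochastic policies. Building on [2], [3], they show that a potential shifts the value of every stochastic policy by the same amount, and that in soft Q-learning it acts as a change of initial values. They also add potentials to an actor-critic and prove an asymptotic bound on the gradient norm. They do not study regret or the sample complexity of exploration.

Their analysis takes the critic to be faster than the actor, while their gridworld experiment uses a critic step 200 times smaller than the actor step. This difference suggested our approach. An exact critic cancels a state potential. A slow critic retains it, and retains it longest at the states that are visited least. The potential can therefore direct exploration without changing the ranking of policies.

Our results are as follows.

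- With constant step sizes and the shaped reward $r-1$, the policy gradient actor with a log barrier has polynomial sample complexity, with no coverage assumption (Theorem 1).
- With the same reward, the classical actor needs $\tilde O(H^4SA/\epsilon^3)$ episodes and no regularizer. The bound improves when the potential is closer to the optimal value (Theorem 2).
- A potential that is updated between episodes gives regret of order $\sqrt K$ (Theorem 3).
- The guarantee extends to one trajectory without resets, even when some states cannot be told apart (Theorem 4).
- Removing the potential, or making the critic exact, causes an exponential slowdown (Proposition 3).

Section II reviews earlier work and Section III sets up the problem. Sections IV and V analyze the two actors. Section VI gives the lower bound, and Section VII concludes.

## II. Related Work

Konda and Borkar [9] proved asymptotic convergence of tabular actor-critics that use projections and sample all state-action pairs. The reversed time scales were studied in [10], where the algorithm is shown to track value iteration under a similar sampling assumption. Crites and Barto [13] altered both updates so that the algorithm reproduces Q-learning. Finite-time bounds such as [11], [12] rely on ergodicity or sufficient exploration. The log-barrier objective and its near-stationary points were analyzed in [7], with a bound that depends on the mismatch coefficient. Without regularization, exact softmax policy gradient can take exponential time even from a uniform initial distribution [8].

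Policy optimization with explicit exploration was developed in [15], [16], and recent algorithms for adversarial rewards include [17], [18]. The closest algorithm to ours is V-learning [14]. It combines an optimistic state-value critic, a bonus, and an importance-weighted adversarial bandit actor. Its regret is $\tilde O(\sqrt{H^4SAK})$ in our notation, where $S$ counts the states of all layers. The minimax rate is $\tilde\Theta(\sqrt{H^2SAK})$ for large $K$; see [18]. We do not improve on that rate. Our improvement concerns the textbook updates, whose worst-case guarantee goes from exponential to polynomial.

Optimistic initial values and action penalties are known to help Q-learning in deterministic domains [19]. For stochastic domains, the analysis in [20] uses exponentially large initial values. Reward shifts were studied empirically in [21]. Sample complexity bounds with shaping were given in [22], [23] for model-based methods that already explore efficiently.

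We borrow several proof devices. Charging regret to the total decrease of an optimistic value function follows [24]. The step sizes and layer recursion in Theorem 3 are adapted from [25]. Accepting a small loss of optimism in exchange for corrections of order $1/n$ is the idea of [26]. With a frozen critic and greedy choices, the classical actor is the satisficing bandit rule of [27]. An additive per-step loss from state aggregation, as in Theorem 4, was obtained for Q-learning with bonuses in [28].

## III. Preliminaries

### A. Reinforcement Learning

We consider an episodic Markov decision process (MDP) with state layers $\mathcal S_1,\dots,\mathcal S_H$, followed by a terminal state. There are $S\ge H$ nonterminal states in total, and $A\ge2$ actions. Every episode starts at $s_1$. Taking action $a$ at $s\in\mathcal S_h$ produces a random reward $r\in[0,1]$ and a state $s'$ in the next layer. Their joint law depends only on $(s,a)$ and is unknown. We write $P(s'|s,a)$ for the transition probabilities.

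Let $V^*$ be the optimal value function and $\pi^*$ a deterministic optimal policy. All value functions and potentials vanish at the terminal state. In episode $k$, let $s_h^k$ be the state at step $h$, and let $G_h^k$ be the sum of the rewards from step $h$ onward. The regret is measured in the original reward:
$$
\mathrm{Reg}_K=\sum_{k=1}^K\big(V^*(s_1)-G_1^k\big).
$$
If $\mathbb E\,\mathrm{Reg}_K\le\epsilon K$, the policy of a uniformly chosen episode is $\epsilon$-optimal in expectation.

### B. PBRS

A potential $\phi_k$, held fixed during episode $k$, replaces $r$ by $r+\phi_k(s')-\phi_k(s)$ [2], [4]. The shaped return is $G_1^k-\phi_k(s_1)$ on every trajectory. Hence the ranking of stochastic policies is unchanged, as in [1, Prop. 1].

We call $\phi(s)=H-h+1$ for $s\in\mathcal S_h$ the *standard potential*. Its shaped reward is $r-1$.

### C. The One-Step Actor-Critic

Write $e_a$ for the unit vector of action $a$, and $\mathbf 1$ for the all-ones vector.

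> **Algorithm 1: Actor-critic with shaped rewards**
>
> Set $V=0$ and $\theta=0$. At the $n$-th visit to state $s$, occurring in episode $k$:
>
> 1. Draw $a$ from $\pi(\cdot|s)\propto\exp\theta(s,\cdot)$, and observe $r,s'$.
> 2. Set $\delta=r+\phi_k(s')-\phi_k(s)+V(s')-V(s)$.
> 3. Update the critic: $V(s)\leftarrow V(s)+\alpha_n\delta$.
> 4. Update the actor by one of the following rules.
>    - *Gradient actor:* $\theta(s,\cdot)\leftarrow\theta(s,\cdot)+\beta\big[\delta\,(e_a-\pi(\cdot|s))+\lambda(\mathbf 1/A-\pi(\cdot|s))\big]$.
>    - *Classical actor:* $\theta(s,a)\leftarrow\theta(s,a)+\beta\delta$.

The gradient actor adds the gradient of the log barrier of [7] to the usual step $\delta\nabla\log\pi(a|s)$. The classical actor is the rule in Section 6.6 of the first edition of [6], which descends from [5].

Up to a multiple of $\mathbf 1$, which does not affect $\pi$, the classical step is the gradient step with $\lambda=-\delta$. With an exact critic, its mean is therefore the ordinary policy gradient.

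## IV. PBRS for the Gradient Actor

Let $V_k$ be the critic at the start of episode $k$, and define $W_k=V_k+\phi_k$. The first part of the next result is the equivalence of shaping and initialization from [3] and [1, Prop. 2], applied to the critic. The second part turns it into a regret bound.

**Proposition 1.** *In episode $k$, the TD error at step $h$ is $\delta_h^k=r_h^k+W_k(s^k_{h+1})-W_k(s^k_h)$, and*
$$
\sum_{j=h}^H\delta_j^k=G_h^k-W_k(s_h^k). \tag{1}
$$
*If $\phi_k=\phi$ and $\alpha_n=\alpha$ are constant, then $W$ follows the unshaped TD update from the initial value $\phi$, and*
$$
\mathrm{Reg}_K=\sum_{k=1}^K\big(V^*(s_1)-W_k(s_1)\big)+\frac1\alpha\sum_s\big(\phi(s)-W_{K+1}(s)\big). \tag{2}
$$

*Proof.* When $\delta_h^k$ is computed, layers $h$ and $h+1$ have not yet been updated in episode $k$. This gives the formula for $\delta_h^k$, and (1) follows by telescoping.

In the constant case, each step changes $\sum_sW(s)$ by $\alpha\delta$. Hence
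$$
-\sum_{k,h}\delta_h^k=\frac1\alpha\sum_s\big(\phi(s)-W_{K+1}(s)\big).
$$
Combining this with (1) for $h=1$ gives (2). ∎

For the standard potential and $\alpha\le1$, each update is a convex combination, so $0\le W_k(s)\le H-h+1$ on $\mathcal S_h$. The second sum in (2) then contributes at most $SH/\alpha$. What remains is to show that the actor adapts quickly enough to keep $W$ from falling far below $V^*$.

**Theorem 1.** *Let $0<\epsilon\le H$ and $K\ge2^{22}S^3A^4H^{15}/\epsilon^9$. Run the gradient actor with the standard potential and*
$$
\alpha=\frac{4SH}{\epsilon K},\qquad \beta=\frac{\sqrt\alpha}{H},\qquad \lambda=\frac{\epsilon}{4H}.
$$
*Then $\mathbb E\,\mathrm{Reg}_K\le\epsilon K$ on every MDP.*

*Proof.* Put $T_0=\alpha K=4SH/\epsilon\ge1$. Fix a state $s$ and let $a^*=\pi^*(s)$. Let $q_k(a)$ be the mean of $r+W_k(s')$ after action $a$ at $s$, with $W_k$ held fixed. Then
$$
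q_k\in[0,H]^A,\qquad \|q_{k+1}-q_k\|_\infty\le\alpha H.
$$
Let $\bar q_k$ be the mean of $q_k$ under the current policy at $s$. Call a visit to $s$ in episode $k$ *bad* if $q_k(a^*)-\bar q_k>\lambda$, and let $N$ be the number of bad visits.

*Step 1: bad visits are rare.* For $\theta\in\mathbb R^A$ with softmax $\pi_\theta$, define
$$
F(\theta;q)=\langle\pi_\theta,q\rangle+\frac\lambda A\sum_a\ln\pi_\theta(a).
$$
Writing $\bar q=\langle\pi_\theta,q\rangle$, its partial derivatives are
$$
\partial_aF=\pi_\theta(a)\big(q(a)-\bar q-\lambda\big)+\lambda/A.
$$
Thus $\|\nabla F\|_2\ge\lambda/A$ at a bad visit.

The second derivative of $F$ in a direction $u$, with $\bar u=\langle\pi_\theta,u\rangle$, is
$$
\mathbb E_{\pi_\theta}\big[(u-\bar u)^2(q-\bar q)\big]-\lambda\operatorname{Var}_{\pi_\theta}(u)\ge-2H\|u\|_2^2 .
$$
The bracketed vector in the actor update has norm at most $\sqrt2H+\lambda\le2H$. Its conditional mean is $\nabla F(\theta;q_k)$, because $W_k(s)$ does not depend on the action. A visit therefore increases $F(\cdot\,;q_k)$ in expectation by at least
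$$
\beta\|\nabla F\|_2^2-4\beta^2H^3=\beta\|\nabla F\|_2^2-4\alpha H.
$$

Replacing $q_k$ by $q_{k+1}$ changes $F$ by at most $\alpha H$. Initially $F\ge-\lambda\ln A$, and always $F\le H-\lambda\ln A$. Summing over the episodes gives
$$
\beta(\lambda/A)^2\,\mathbb EN\le H+5\alpha HK\le6HT_0. \tag{3}
$$

*Step 2: the critic stays nearly optimistic.* Define
$$
Y(s)=\max_{k\le K+1}\big(V^*(s)-W_k(s)\big)^+.
$$
Index the visits to $s$ by $i$, and write the TD target $r+W(s')$ at visit $i$ as $\bar q_{(i)}+\xi_i$. The $\xi_i$ are martingale differences with variance at most $H^2/4$. By the definitions of $Y$ and of a bad visit,
$$
\bar q_{(i)}\ge V^*(s)-\sum_{s'}P(s'|s,a^*)Y(s')-\lambda-H\,\mathbb I\{i\text{ is bad}\}.
$$
After $n$ visits, the value of $W(s)$ is the convex combination
$$
(1-\alpha)^n\phi(s)+\sum_{i\le n}\alpha(1-\alpha)^{n-i}(\bar q_{(i)}+\xi_i).
$$
The weights of the targets increase with $i$ and are at most $\alpha$. Using $\phi\ge V^*$, and summing the noise by parts, we obtain
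$$
Y(s)\le\sum_{s'}P(s'|s,a^*)Y(s')+\lambda+\alpha HN+2\alpha\max_n\Big|\sum_{i\le n}\xi_i\Big|.
$$

By Doob's $L^2$ inequality, the last term has mean at most $2\alpha H\sqrt K=2H\sqrt{\alpha T_0}$. By (3),
$$
\alpha H\,\mathbb EN\le6H^3T_0(A/\lambda)^2\sqrt\alpha.
$$
These two quantities sum to at most $7H^3T_0(A/\lambda)^2\sqrt\alpha$. Backward induction over the layers gives
$$
\mathbb EY(s_1)\le H\lambda+7H^4T_0(A/\lambda)^2\sqrt\alpha
=\frac\epsilon4+\frac{448\,SA^2H^7\sqrt\alpha}{\epsilon^3}.
$$

The assumption on $K$ implies $\sqrt\alpha\le\epsilon^4/(1024\,SA^2H^7)$, so $\mathbb EY(s_1)\le3\epsilon/4$. Since $SH/\alpha=\epsilon K/4$, the theorem follows from (2). ∎

*Remark 1.* The proof never bounds the probability of visiting a state from below. The actor may be poor at a rarely visited state, but the critic there then receives few updates and remains optimistic. This takes the place of the coverage assumption.

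## V. PBRS for the Classical Actor

The exponents in Theorem 1 are large. The classical actor admits much better ones and needs no barrier, because its preferences and its critic accumulate the same TD errors.

### A. A Deterministic Bound at One State

Fix a state and index its visits by $i$. At visit $i$, let $X_i=\theta(s,\cdot)/\beta$, let $w_i$ be the value of $W(s)$, let $a_i$ be the action, and let $y_i=r+W(s')$ be the target. Let $g_i$ be the amount added to the potential of $s$ after that episode. Then $X_1=0$ and
$$
\delta_i=y_i-w_i,\qquad X_{i+1}=X_i+\delta_ie_{a_i},\qquad w_{i+1}=w_i+\alpha_i\delta_i+g_i. \tag{4}
$$
Put $\eta_i=A\alpha_i$, and assume $1\ge\eta_1\ge\eta_2\ge\dots>0$.

Suppose there are a number $v$, an action $a^*$, and constants $\tau,D,B\ge0$ such that the following hold for all $i\le n$.

- **C1:** $X_i(a_i)\ge\max_aX_i(a)-\tau$.
- **C2:** $\sum_{j=l}^i(v-y_j)\,\mathbb I\{a_j=a^*\}\le D$ for every $l\le i$.
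- **C3:** $y_i\ge v-B$.

The targets need not be stationary.

**Proposition 2.** *Assume C1–C3, and let $C\ge2\tau+D+B$.*

*(a) If $\eta_i=\eta$ is constant, $g_i=0$, and $w_1\ge v$, then $w_{n+1}\ge v-\eta C$.*

*(b) If $g_i=C\eta_i^2$ and $w_1\ge v+\eta_1C$, then $w_{n+1}\ge v$.*

*Proof.* Combine the actor and the critic into auxiliary action values
$$
Q_i(a)=w_i+\eta_i\Big(X_i(a)-\frac1A\sum_bX_i(b)\Big).
$$
Their average over the actions is $w_i$. Define
$$
\tilde Q_i=Q_i+\eta_i\delta_ie_{a_i},\qquad \rho_i=\eta_{i+1}/\eta_i.
$$
Substituting (4) gives
$$
Q_{i+1}(a)=\rho_i\tilde Q_i(a)+\frac{1-\rho_i}{A}\sum_b\tilde Q_i(b)+g_i. \tag{5}
$$
By C1, $w_i\le\max_aQ_i(a)\le Q_i(a_i)+\eta_i\tau$. Hence
$$
\tilde Q_i(a_i)\ge(1-\eta_i)Q_i(a_i)+\eta_iy_i-\eta_i^2\tau. \tag{6}
$$

Let $Z_1=0$ and
$$
Z_{i+1}=\big(Z_i+(v-y_i)\mathbb I\{a_i=a^*\}\big)^+.
$$
By C2, $0\le Z_i\le D$. Put $c=0$ in case (a) and $c=C$ in case (b). Define $u_i$ and $\tilde u_i$ by
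$$
Q_i=v+\eta_i(c-u_i),\qquad \tilde Q_i=v+\eta_i(c-\tilde u_i).
$$
We prove by induction that, for $i\le n+1$,
$$
u_i(a^*)\le\tau+Z_i,\qquad u_i(a)\le C\quad\text{for all }a. \tag{7}
$$

The assumption on $w_1$ gives $u_1\le0$. Suppose that (7) holds at $i\le n$. An action that is not chosen has $\tilde u_i(a)=u_i(a)$. For the chosen action, (6) reads
$$
\tilde u_i(a_i)\le(1-\eta_i)u_i(a_i)+\eta_i\tau+(v-y_i)+\eta_ic.
$$
If $a_i=a^*$, the right side is at most $\tau+Z_{i+1}+\eta_ic$. If $a_i\ne a^*$, then C1 gives $u_i(a_i)\le u_i(a^*)+\tau\le2\tau+D$, and C3 bounds the right side by $C+\eta_ic$. In either case,
$$
\tilde u_i(a^*)\le\tau+Z_{i+1}+\eta_ic,\qquad \tilde u_i(a)\le C+\eta_ic\quad\text{for all }a. \tag{8}
$$

In case (a), $Q_{i+1}=\tilde Q_i$ and $c=0$, so (8) is (7) at $i+1$.

In case (b), (8) says that
$$
\tilde Q_i(a^*)+g_i\ge v+\eta_i(C-\tau-Z_{i+1}),\qquad \tilde Q_i(a)+g_i\ge v\quad\text{for all }a.
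$$
Inserting these bounds into (5) gives
$$
Q_{i+1}(a^*)\ge v+\eta_{i+1}(C-\tau-Z_{i+1}),\qquad Q_{i+1}(a)\ge v\quad\text{for all }a.
$$
This is again (7) at $i+1$.

Finally, averaging the second inequality of (7) over the actions gives $w_{n+1}\ge v+\eta_{n+1}(c-C)$. ∎

### B. A Fixed Potential

We now verify C1–C3 in an MDP. Fix $p\in(0,1)$ and put $\iota=\ln(3SAK/p)>1$. For $\kappa>0$, define
$$
v_\kappa(s)=-\frac1\kappa\ln\mathbb E_{\pi^*}\big[e^{-\kappa G}\mid s\big],
$$
where $G\in[0,H]$ is the return from $s$. Jensen's inequality and Hoeffding's lemma give
$$
0\le v_\kappa\le V^*\le v_\kappa+\kappa H^2/8. \tag{9}
$$

Consider three events.

- **E1:** Every chosen action satisfies $\theta(s,a)\ge\max_b\theta(s,b)-\iota$.
- **E2:** For every $s$, the sum of $(v_\kappa(s)-r-v_\kappa(s'))\,\mathbb I\{a=\pi^*(s)\}$ over any run of consecutive visits to $s$ is at most $\iota/\kappa$.
- **E3:** For every $h$, $\sum_{k=1}^K(G_h^k-V^*(s_h^k))\le H\sqrt{K\iota/2}$.

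Each fails with probability at most $p/3$. For E1, each of the $HK$ choices fails with probability at most $Ae^{-\iota}$.

For E2, the Markov property gives
$$
\mathbb E\big[e^{\kappa(v_\kappa(s)-r-v_\kappa(s'))}\mid s,\pi^*(s)\big]=1.
$$
So, for a fixed state and starting episode, the exponential of $\kappa$ times the running sum is a nonnegative martingale with mean 1. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. There are $SK$ such martingales.

For E3, each summand has nonpositive conditional mean and conditional range at most $H$. The Azuma–Hoeffding inequality bounds the failure probability by $e^{-\iota}$ for each $h$.

When $\beta\ge\kappa$, event E1 gives C1 with $\tau=\iota/\kappa$.

**Theorem 2.** *Run the classical actor with a fixed potential $\phi\ge V^*$, a constant $\alpha\le1/A$, and any $\beta\ge\sqrt{A\alpha\iota/H}$. Put $\mathcal E=5\sqrt{H^3A\alpha\iota}$. With probability at least $1-p$,*
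$$
\mathrm{Reg}_K\le K\mathcal E+\frac1\alpha\sum_s\min\big\{\phi(s),\ \phi(s)-V^*(s)+\mathcal E\big\}.
$$
*In particular, for $K\ge SA$, the standard potential with $\alpha=(S^2/(HA\iota K^2))^{1/3}$ gives*
$$
\mathrm{Reg}_K\le6\,(H^4SA\iota)^{1/3}K^{2/3}.
$$

*Proof.* The updates keep $W_k\ge0$. By (2), it suffices to prove that $W_k\ge V^*-\mathcal E$ for all $k\le K+1$.

Let $\eta=A\alpha$. If $H\eta>\iota$, then $\mathcal E>H$ and the claim is immediate. Otherwise put
$$
\kappa=\sqrt{\eta\iota/H},\qquad C=3\iota/\kappa+H,
$$
and assume E1 and E2. We show by backward induction on $h$ that
$$
W_k(s)\ge v_\kappa(s)-(H-h+1)\eta C\qquad(s\in\mathcal S_h,\ k\le K+1). \tag{10}
$$

This holds at the terminal state, where $h=H+1$. For $s\in\mathcal S_h$, take
$$
v=v_\kappa(s)-(H-h)\eta C,\qquad a^*=\pi^*(s).
$$
The induction hypothesis gives $v-y_i\le v_\kappa(s)-r_i-v_\kappa(s_i')$ at each visit. Thus E2 gives C2 with $D=\iota/\kappa$, and (9) gives C3 with $B=H$. Also $w_1=\phi(s)\ge v$. Proposition 2(a) now proves (10).

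By (9) and (10),
$$
V^*-W_k\le\frac{\kappa H^2}{8}+\frac{3H\eta\iota}{\kappa}+H^2\eta\le\Big(\frac18+3+1\Big)\sqrt{H^3\eta\iota}\le\mathcal E.
$$
For the last statement, $K\ge SA$ ensures $\alpha\le1/A$, and the bound is at most $K\mathcal E+SH/\alpha$. Substituting $\alpha$ completes the proof. ∎

*Remark 2.* The first bound measures the value of prior knowledge. Once the step size is fixed, the cost of exploration is governed by the total amount by which the potential overestimates $V^*$.

### C. A Growing Potential

A constant critic step limits the accuracy of the critic. A decreasing step removes this limit, but the large early steps can destroy optimism. We compensate by raising the potential of a state after each visit. Since the potential changes only between episodes, every episode still ranks policies as the original reward does.

Set
$$
\kappa=A\iota\sqrt{\frac S{HK}},\qquad C=\frac{4\iota}\kappa,\qquad \alpha_n=\frac{2H}{n+2AH-1},\qquad \eta_n=A\alpha_n.
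$$
If $s\in\mathcal S_h$ has been visited $n$ times before episode $k$, let
$$
\phi_k(s)=H-h+1+C+C\sum_{i=1}^n\eta_i^2. \tag{11}
$$

**Theorem 3.** *With these choices and any $\beta\ge\kappa$, the classical actor satisfies*
$$
\mathrm{Reg}_K\le26\,A\iota\sqrt{H^3SK}
$$
*with probability at least $1-p$.*

*Proof.* If $\kappa>1/H$, the stated bound exceeds $HK$ and is trivial. So assume $\kappa\le1/H$, which gives $C\ge3\iota/\kappa+H$. Assume also E1–E3.

Note that $\eta_1=1$. Repeat the backward induction of Theorem 2 with $v=v_\kappa(s)$, using Proposition 2(b). It gives $W_k\ge v_\kappa$ for all $k\le K+1$.

Fix a state $s$ with $n$ visits, and put $d_i=w_i-v_\kappa(s)\ge0$. By (4),
$$
-\delta_i=\frac{d_i-d_{i+1}}{\alpha_i}+AC\eta_i.
$$
We have $1/\alpha_1=A$ and $1/\alpha_{i+1}-1/\alpha_i=1/(2H)$. Moreover $d_1\le2C$, and $\sum_{i\le K}\eta_i\le2AH\ln(1+K)\le2AH\iota$. Summation by parts gives
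$$
-\sum_{i\le n}\delta_i\le\Lambda+\frac1{2H}\sum_{i\le n}d_i,\qquad \Lambda:=3A^2HC\iota. \tag{12}
$$

Define
$$
U_h=\sum_{k=1}^K\big(W_k(s_h^k)-v_\kappa(s_h^k)\big),\qquad U=\max_hU_h\ge0.
$$
Summing (12) over the states of layers $h,\dots,H$ and using (1), we obtain
$$
\sum_k\big(W_k(s_h^k)-G_h^k\big)\le S\Lambda+U/2. \tag{13}
$$
By (9) and E3,
$$
\sum_k\big(G_h^k-v_\kappa(s_h^k)\big)\le M:=K\kappa H^2/8+H\sqrt{K\iota/2}.
$$
Adding these two inequalities and maximizing over $h$ gives $U\le2(S\Lambda+M)$.

Now use $V^*\le W_k+\kappa H^2/8$ together with (13) at $h=1$:
$$
\mathrm{Reg}_K\le2S\Lambda+2M=\frac{24SA^2H\iota^2}{\kappa}+\frac{K\kappa H^2}4+H\sqrt{2K\iota}.
$$
The three terms are at most $24$, $1/4$ and $1$ times $A\iota\sqrt{H^3SK}$, respectively. ∎

*Remark 3.* In terms of $W$, the increments in (11) act like a state-count bonus on the critic. The theorem shows that they can be supplied entirely through a policy-invariant reward. Theorems 1 and 2 use no counts.

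### D. One Trajectory with Indistinguishable States

Consider now a finite MDP with states $x_t$, rewards in $[0,1]$, discount factor $\gamma<1$, and no resets. Put $\Gamma=1/(1-\gamma)$. The agent sees only a label $s_t=o(x_t)$, taken from a set of size $S$. With $Q^*$ the optimal discounted action-value function, define
$$
\Delta=\max\big\{|Q^*(x,a)-Q^*(x',a)|:\ o(x)=o(x'),\ a\text{ an action}\big\}.
$$
Under full observation, $\Delta=0$.

We use the constant potential $\Gamma$. Its discounted shaping term is $\gamma\Gamma-\Gamma=-1$, so Algorithm 1 is run on the labels with
$$
\delta=r-1+\gamma V(s')-V(s).
$$
Performance is measured by the discounted regret of [29].

**Theorem 4.** *Let $T\ge SA$ and $\iota=\ln(3SAT/p)$. Run the classical actor with $\alpha=(S^2/(A\iota T^2))^{1/3}$ and any $\beta\ge\sqrt{A\alpha\iota}/\Gamma$. With probability at least $1-p$,*
$$
\sum_{t=1}^T\big((1-\gamma)V^*(x_t)-r_t\big)\le\Delta T+7\,\Gamma\,(SA\iota)^{1/3}T^{2/3}.
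$$

*Proof.* Put
$$
\eta=A\alpha\le1,\quad \kappa=\frac{\sqrt{\eta\iota}}{\Gamma},\quad C=\frac{3\iota}{\kappa}+\Gamma,\quad m=\Delta+\frac{\kappa\Gamma^2}{8}.
$$
The function $W_t=V_t+\Gamma$ follows the unshaped TD update and stays in $[0,\Gamma]$.

Let $\bar V(s)=\max_{o(x)=s}V^*(x)$, and let $a^*(s)$ be an optimal action at a maximizing state. For every $x$ with label $s$,
$$
\mathbb E\big[r+\gamma\bar V(s')\mid x,a^*(s)\big]\ge Q^*(x,a^*(s))\ge\bar V(s)-\Delta.
$$
Since $r+\gamma\bar V(s')\in[0,\Gamma]$, Hoeffding's lemma gives
$$
\mathbb E\big[e^{\kappa(\bar V(s)-m-r-\gamma\bar V(s'))}\mid x,a^*(s)\big]\le1.
$$
The argument of Section V-B applies to the resulting supermartingales. With probability at least $1-p$, E1 holds, and E2 holds for the increments $\bar V(s)-m-r-\gamma\bar V(s')$ and the actions $a^*(s)$.

On this event, we claim that $W_t\ge\bar V-\mathcal E$ for all $t\le T+1$, where $\mathcal E=\Gamma(m+\eta C)$. This is true at $t=1$. Suppose it is true up to time $t$. Apply Proposition 2(a) to the visits to $s_t$ so far, with
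$$
v=\bar V(s_t)-m-\gamma\mathcal E,\qquad \tau=D=\iota/\kappa,\qquad B=\Gamma.
$$
Conditions C2 and C3 hold because each past target is at least $r+\gamma\bar V(s')-\gamma\mathcal E$. We obtain
$$
W_{t+1}(s_t)\ge v-\eta C=\bar V(s_t)-\mathcal E.
$$
No other entry changes, so the claim follows. In particular,
$$
(1-\gamma)V^*(x_t)\le(1-\gamma)W_t(s_t)+m+\eta C.
$$

Next,
$$
(1-\gamma)W_t(s_t)-r_t=-\delta_t+\gamma\big(W_t(s_{t+1})-W_t(s_t)\big).
$$
As in Proposition 1, $-\sum_t\delta_t\le S\Gamma/\alpha$. Replacing $W_t(s_{t+1})$ by $W_{t+1}(s_{t+1})$ costs at most $\alpha\Gamma$ per step, after which the second term telescopes to at most $\Gamma$. The regret is therefore at most
$$
T(m+\eta C+\alpha\Gamma)+\frac{2S\Gamma}\alpha\le\Delta T+5T\Gamma\sqrt{\eta\iota}+\frac{2S\Gamma}\alpha.
$$
Substituting $\alpha$ gives the result. ∎

## VI. Example: The Combination Lock

We use a standard hard instance to show that neither the potential nor the lag of the critic can be dropped. Let $H=2n$ and $A=2$. Each layer has a live state and a dead state, and $s_1$ is live. At a live state, one action keeps the agent alive and the other does not. Dead states lead only to dead states. The only reward is 1, for the correct action at the last live state.

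Theorems 1–3 give polynomial bounds on this instance. Part (a) below is the familiar failure of undirected exploration [19]. Part (b) is a sampled version of the vanishing-gradient phenomenon in [7].

**Proposition 3.** *Let $K\le\frac14(3/2)^{H/2}$. For either actor, $\mathrm{Reg}_K=K$ with probability at least $3/4$ in each of the following cases.*

*(a) The potential is zero and the step sizes are arbitrary.*

*(b) The potentials are arbitrary, $\beta,\lambda\in[0,1]$, and before each episode the critic is set to the exact value of the current policy under the shaped reward.*

*Proof.* (a) Until the first reward, all TD errors vanish and the policy stays uniform. Each such episode succeeds with probability $2^{-H}$, and $K2^{-H}\le1/4$.

(b) The exact shaped value is $V^\pi-\phi_k$, so $W_k=V^\pi$ and the potential cancels.

Consider the episodes before the live state of layer $n+1$ is first reached. The policy is still uniform at the last $n$ live states. Hence $0\le V^\pi\le2^{-n}$ at every state visited, and $|\delta|\le2^{-n}$.

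Let $z$ be the difference of the two preferences at a state. The barrier term changes $z$ by $-\beta\lambda\tanh(z/2)$, which cannot increase $|z|$. The TD term changes $z$ by at most $2|\delta|$. Thus $|z|\le2K2^{-n}\le\ln2$, and every action has probability at most $2/3$.

Up to and including the first success, each episode therefore reaches the live state of layer $n+1$ with conditional probability at most $(2/3)^n$. A union bound completes the proof. ∎

## VII. Conclusion

We have shown that the on-policy, one-step actor-critic explores efficiently in every tabular episodic MDP once its reward is shaped by an optimistic potential and its critic is slow. Subtracting a constant from the reward is enough. The resulting exponential speedup disappears when the critic is exact.

Our bounds are not minimax optimal. Theorem 3 is larger than the minimax rate by a factor of $\sqrt{AH}$, up to logarithms, and all parameters are tuned to the length of the run. We have not settled the case of the gradient actor with $\lambda=0$, or of function approximation beyond state aggregation.

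## References

[1] B. Xiao, B. Ramasubramanian, A. Clark, H. Hajishirzi, L. Bushnell, and R. Poovendran, "Potential-based advice for stochastic policy learning," arXiv:1907.08823, 2019.

[2] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations," *ICML*, 1999.

[3] E. Wiewiora, "Potential-based shaping and Q-value initialization are equivalent," *JAIR*, 2003.

[4] S. Devlin and D. Kudenko, "Dynamic potential-based reward shaping," *AAMAS*, 2012.

[5] A. G. Barto, R. S. Sutton, and C. W. Anderson, "Neuronlike adaptive elements that can solve difficult learning control problems," *IEEE Trans. Syst., Man, Cybern.*, 1983.

[6] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. MIT Press, 1998; 2nd ed., 2018.

[7] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, 2021.

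[8] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Math. Program.*, 2023.

[9] V. R. Konda and V. S. Borkar, "Actor-critic–type learning algorithms for Markov decision processes," *SIAM J. Control Optim.*, 1999.

[10] S. Bhatnagar, V. S. Borkar, and S. Guin, "Actor-critic or critic-actor? A tale of two time scales," *IEEE Control Syst. Lett.*, 2023.

[11] S. Khodadadian, T. T. Doan, J. Romberg, and S. T. Maguluri, "Finite-sample analysis of two-time-scale natural actor-critic algorithm," *IEEE Trans. Autom. Control*, 2023.

[12] N. Kumar, P. Agrawal, G. Ramponi, K. Y. Levy, and S. Mannor, "On the convergence of single-timescale actor-critic," 2025.

[13] R. H. Crites and A. G. Barto, "An actor/critic algorithm that is equivalent to Q-learning," *NIPS*, 1994.

[14] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent RL," arXiv:2110.14555, 2021.

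[15] A. Agarwal, M. Henaff, S. Kakade, and W. Sun, "PC-PG: Policy cover directed exploration for provable policy gradient learning," *NeurIPS*, 2020.

[16] L. Shani, Y. Efroni, A. Rosenberg, and S. Mannor, "Optimistic policy optimization with bandit feedback," *ICML*, 2020.

[17] O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour, "Improved regret in adversarial MDPs via model-free self-normalized policy optimization," arXiv:2611.36067, 2026.

[18] M. Li and T. Tsuchiya, "Minimax optimal regret bound for adversarial MDPs with unknown transitions," arXiv:2611.36511, 2026.

[19] S. Koenig and R. G. Simmons, "The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms," *Machine Learning*, 1996.

[20] E. Even-Dar and Y. Mansour, "Convergence of optimistic and incremental Q-learning," *NIPS*, 2001.

[21] H. Sun et al., "Exploit reward shifting in value-based deep-RL," *NeurIPS*, 2022.

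[22] J. Asmuth, M. L. Littman, and R. Zinkov, "Potential-based shaping in model-based reinforcement learning," *AAAI*, 2008.

[23] A. Gupta, A. Pacchiano, Y. Zhai, S. Kakade, and S. Levine, "Unpacking reward shaping," *NeurIPS*, 2022.

[24] Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor, "Tight regret bounds for model-based reinforcement learning with greedy policies," *NeurIPS*, 2019.

[25] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, "Is Q-learning provably efficient?" *NeurIPS*, 2018.

[26] H. Lee and M. Oh, "Minimax optimal reinforcement learning with quasi-optimism," *ICLR*, 2025.

[27] A. Tamatsukuri and T. Takahashi, "Guaranteed satisficing and finite regret," *Biosystems*, 2019.

[28] S. Dong, B. Van Roy, and Z. Zhou, "Simple agent, complex environment: Efficient reinforcement learning with agent states," *JMLR*, 2022.

[29] S. Liu and H. Su, "Regret bounds for discounted MDPs," arXiv:2002.05138, 2020.
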